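# SignInit: A Cube-Root Law for Automatic Initialization of Gaussian ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic initialization keeps the random weights of a network and tunes a few auxiliary parameters per layer. We determine how much finite-width degradation such tuning can remove in bias-free ReLU networks with Gaussian weights, width $n$ and depth $L$. Our measure is the smallest stable rank of any layer-to-layer Jacobian at the tuning input. With $b$ tuned bits per layer, $1\le b\le n$, its optimal value has order $n/L+(nb)^{1/3}$, with high probability, for all $L\le\exp(c(nb)^{1/3})$. The cube root is attained by flipping signs during one forward pass.

The benefit extends to unseen inputs. Choosing only the sign of each Kaiming-initialized weight matrix, using one probe, keeps the forward norms and all partial Jacobian norms near 1 at any other fixed input, with high probability, up to depth $\exp(cn^{1/15})$. Untuned networks lose this property at depth of order $n$. Conversely, with Gaussian weights, no choice of real per-neuron gains, biases or pointwise activations sustains a rank above order $n/L+(n^2\log n)^{1/3}$. All results concern the network at initialization.

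## 1 Introduction

A deep network can only be trained if signals and gradients survive their passage through it. At infinite width this is arranged by choosing critical variances for the parameters [2, 3, 4]. At finite width the errors of that prescription accumulate with the depth-to-width ratio $L/n$ [5, 6]. For a Kaiming-initialized ReLU network with Jacobian $J$ and a unit vector $y$, Hanin and Nica [5] show that $\log|Jy|^2$ is approximately Gaussian, with mean $-5L/2n$ and variance $5L/n$. The singular values also separate, until a few directions carry the whole gradient [7, 8].

One remedy is to change the distribution of the weights. Finite-width corrections to the variance remove the exponential drift [9, 10], although the logarithm of the signal norm still fluctuates at order $\sqrt L$ [9]. Weight sharing combined with orthogonal blocks makes a ReLU network linear and isometric at initialization [11], at the price of giving up independent Gaussian weights.

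A second remedy acts on the instance that was drawn. LSUV rescales each layer using the forward pass [12]. Kogler, Schwarz and Kittle [9] select, among several sampled networks, the one with the best output norm. He, Doshi and Gromov [1] introduced `AutoInit`, which tunes one scalar per parameter tensor until every block Jacobian norm equals 1. They argue that working with an instance accounts for all finite-width corrections. BatchNorm is also an instance-dependent rescaling, with one factor per neuron. For linear networks with small residual branches, and under technical assumptions, Daneshmand et al. [13] prove that it maintains an average rank $\Omega(\sqrt n)$.

These works leave open how much instance tuning can achieve. We answer this question up to constants for Gaussian ReLU networks. The parameters of `AutoInit` turn out to suffice at depths far beyond the width. The useful freedom lies in their *signs*, on which no ensemble-averaged Jacobian norm depends.

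### 1.1 Criticality at Finite Width

Let $W^1,\dots,W^L$ be independent $n\times n$ matrices with independent $\mathcal N(0,1)$ entries, and let $\phi$ be ReLU, with $\phi'(0)=0$. Following [1], we freeze the weights and insert auxiliary parameters, here diagonal matrices $\Gamma^l$:

$$
z^0=x,\qquad h^l=\sqrt{2/n}\;\Gamma^lW^lz^{l-1},\qquad z^l=\phi(h^l). \tag{1}
$$

Kaiming initialization is the case $\Gamma^l=I$. The partial Jacobians are

$$
J^{l_0,l}(x)=M^l\cdots M^{l_0+1},\qquad M^l=M^l(x)=\sqrt{2/n}\;\operatorname{diag}(\phi'(h^l))\,\Gamma^lW^l. \tag{2}
$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Definition 1.1 (Jacobian norm and sustained rank).** Put $\mathcal J^{l_0,l}=\|J^{l_0,l}\|_F^2/n$. The stable rank of a matrix is $\operatorname{sr}(J)=\|J\|_F^2/\|J\|^2$, with $\operatorname{sr}(0)=0$. The *sustained rank* of the network at $x$ is

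$$
\mathcal R(x)=\min_{0\le l_0<l\le L}\operatorname{sr}\big(J^{l_0,l}(x)\big).
$$

Thus $\mathcal J^{l_0,l}$ is the average partial Jacobian norm (APJN) of [1, 2], taken between activations and without averaging over the weights.

**Remark 1.1.** Backpropagate an independent standard Gaussian vector from layer $l$ to layer $l_0$. Its squared norm has mean $n\mathcal J^{l_0,l}$ and relative variance at most $2/\mathcal R$. So the APJN fixes the size of gradients, while $\mathcal R$ counts the directions that carry them.

**Definition 1.2 ($b$-bit tuning).** For each layer, fix in advance a menu of at most $2^b$ diagonal matrices. A *$b$-bit tuning* takes each $\Gamma^l$ to be a positive multiple of an item on its menu. The items and multiples may depend arbitrarily on the input and on all the weights.

Positive rescaling of layers has $b=0$. One unrestricted real scalar per layer, as in `AutoInit` without biases, has $b=1$, with menu $\{I,-I\}$.

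### 1.2 Automatic Initialization by Signs

Our algorithm propagates a probe input together with a few tangent vectors. It chooses signs that pull their Gram matrix back toward the identity. Throughout,

$$
r=(nb)^{1/3},\qquad \eta=r/n,\qquad k=\lfloor c_0\varepsilon^2r\rfloor, \tag{3}
$$

where $\varepsilon$ is a tolerance and $c_0\le1$ is a small absolute constant.

> **Algorithm 1: `SignInit`**
>
> **Input:** the weights, a unit probe $x_*$, an integer $1\le b\le n$, and $\varepsilon$.
>
> **Set** a partition of the neurons into groups $I_1,\dots,I_b$ of size at most $m=\lceil n/b\rceil$. Fix $U\in\mathbb R^{n\times k}$ with orthonormal columns and first column $x_*$.
>
> **For** $l=1,\dots,L$, with $w_i$ the rows of $W^l$:
>
> 1. Put $G=U^\top U$ and $z=Ue_1$. If $\|G-I\|>\varepsilon$, leave the remaining layers untuned and stop.
> 2. Put $B=U(G^{-2}-G^{-1})U^\top$ and $q(w)=w^\top Bw-\operatorname{tr}B$.
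> 3. Compute $S_j=\sum_{i\in I_j}\operatorname{sgn}(w_i\cdot z)\,q(w_i)$.
> 4. Independently draw $s_j\in\{\pm1\}$ with mean $\sin(\eta S_j)$. Set $\Gamma^l_{ii}=s_j$ for $i\in I_j$.
> 5. Replace $U$ by $M^l(x_*)U$.
>
> **Return** $\Gamma^1,\dots,\Gamma^L$.

The cost is $O(n^2k)$ per layer. No weight changes in magnitude, and for $b=1$ each $W^l$ is simply replaced by $\pm W^l$. Flipping a group exchanges its active and inactive neurons, so it changes which rows enter the Jacobian.

Biasing a random sign against the current error is the idea of the self-balancing walk of Alweiss, Liu and Sawhney [14]. That walk balances a sum of given vectors. Here we must balance a product of matrices, including on vectors and inputs that the algorithm never sees.

Section 2 gives the guarantee for `SignInit`. Section 3 bounds every possible tuning strategy and deduces the cube-root law. All proofs are in Appendix A.

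## 2 SignInit for MLP Networks

**Theorem 2.1 (Criticality beyond the width).** *Let $0<\varepsilon\le c$ and $\varepsilon^4r\ge C\log(2nL)$, and tune the network (1) by Algorithm 1. Fix in advance a unit input $x$ and a subspace $\mathcal S\subset\mathbb R^n$ of dimension at most $c\varepsilon^4r$. Put*

$$
\delta=\begin{cases}C\varepsilon,&x=x_*,\\ C\varepsilon\log(2L),&x\ne x_*,\end{cases}
$$

*and assume $\delta\le1/2$. With probability at least $1-\exp(-c\varepsilon^4r)$, the following hold for all $0\le l_0<l\le L$:*

1. *$|z^l(x)|^2$ and $\mathcal J^{l_0,l}(x)$ lie in $[1-\delta,1+\delta]$.*
2. *All squared singular values of $J^{l_0,l}(x)$ restricted to $\mathcal S$ lie in $[1-\delta,1+\delta]$.*
3. *$\operatorname{sr}(J^{l_0,l}(x))\ge c\varepsilon^4r$.*

**Exploding and Vanishing Gradients.** Fix the accuracy $\delta$ and let $n$ be large. At the probe, the theorem gives a sustained rank of order $r$ up to depth $\exp(c_\delta r)$. At any other fixed input it gives order $r/\log^4(2L)$ up to depth $\exp(c_\delta r^{1/5})$. For one sign per layer these depths are $\exp(c_\delta n^{1/3})$ and $\exp(c_\delta n^{1/15})$. A union bound covers any fixed dataset of size $\exp(c\varepsilon^4r/2)$, so the probe can be synthetic. Note that the conclusion concerns every pair of layers, whereas `AutoInit` imposes its condition on adjacent ones.

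**Why one probe suffices.** Call the column space of $U$ the *frame*. The feedback keeps the network nearly isometric on the frame. The component of any other vector orthogonal to the frame loses a fraction of about $2k/n$ of its squared norm to the frame at each layer. It is therefore exposed to uncontrolled fluctuations for only about $n/k$ layers.

A second input activates different neurons, and this scatters some mass back out of the frame. We show that the resulting error per layer is of order $\varepsilon\theta_l$, where $\theta_l$ is the angle between the two forward signals. We then show that $\sum_l\theta_l=O(\log 2L)$ in the tuned network. The corresponding decay $\theta_l\asymp1/l$ is well known for untuned networks at infinite width [6, 17].

### 2.1 Linear Networks

Each $M^l(x_*)$ has the form $D^lW^l$, with $D^l$ diagonal and with entries in $\{0,\pm\sqrt{2/n}\}$. Use these $D^l$ as the per-neuron gains of a linear network. Its Jacobians are then $J^{l_0,l}(x_*)$ at every input, and Theorem 2.1 with $b=n$ gives the following.

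**Corollary 2.2.** *For $L\le\exp(cn^{2/3})$, with probability at least $1-C\exp(-cn^{2/3})$, these gains give a linear Gaussian network sustained rank at least $cn^{2/3}$.*

The rank used in [13] is $\|J\|_F^4/\|JJ^\top\|_F^2$, which is at least $\operatorname{sr}(J)$. Corollary 2.2 thus raises the exponent guaranteed for per-neuron rescaling from $1/2$ to $2/3$, and it needs no skip connections.

## 3 General Tuning Strategies and the Cube-Root Law

One might hope to do better by looking ahead at later layers, by using more computation, or by tuning real numbers. The next theorem shows that the exponents cannot be improved.

**Theorem 3.1 (Limits of tuning).** *Each of the following holds with probability at least $1-C\exp(-c\min\{R^2,n\})$.*

*(a) Fix an input $x$ and menus of size at most $2^b$, where $b\ge0$. If $R\ge C\big(n/L+(nb)^{1/3}\big)$, then every $b$-bit tuning of (1) has $\mathcal R(x)<R$.*

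*(b) If $R\ge C\big(n/L+(n^2\log n)^{1/3}\big)$, then simultaneously for all real diagonal matrices $D^1,\dots,D^L$,*

$$
\min_{0\le l_0<l\le L}\operatorname{sr}\big(D^lW^l\cdots D^{l_0+1}W^{l_0+1}\big)<R .
$$

Part (b) covers all pointwise activations, biases, per-neuron gains and inputs at once, since these affect the Jacobian only through the diagonal factors. It also covers BatchNorm with frozen statistics.

The proof compares an entropy with a large-deviation cost. A fixed tuning keeps rank $R$ for $Cn/R$ layers with probability at most $\exp(-cR^2)$, outside one exceptional event shared by all tunings. There are only $2^{Cbn/R}$ tunings of that many layers, and the two exponents balance at $R^3\asymp nb$. The count is in the spirit of data-rate theorems in control, such as [15].

**Corollary 3.2 (Cube-root law).** *Let $1\le b\le n$ be an integer, let $L\le\exp(c(nb)^{1/3})$, and fix an input $x\ne0$. Take the menu consisting of the signs of $b$ nearly equal groups of neurons. With probability at least $1-C\exp(-c(nb)^{1/3})$,*

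$$
c\Big(\frac nL+(nb)^{1/3}\Big)\ \le\ \max_{\text{tunings}}\mathcal R(x)\ \le\ C\Big(\frac nL+(nb)^{1/3}\Big).
$$

*The upper bound holds for any other choice of $b$-bit menus.*

For depths $n\le L\le\exp(cn^{1/3})$, the results can be summarized as follows.

| Tuned in each layer | Best sustained rank at the tuning input |
|---|---|
| One positive scalar | $O(1)$ in probability |
| One real scalar, or only its sign | $\Theta(n^{1/3})$ |
| One sign per neuron | $\Theta(n^{2/3})$ |
| Arbitrary per-neuron gains and biases | Between $cn^{2/3}$ and $Cn^{2/3}\log^{1/3}n$ |

## 4 Conclusions

For bias-free Gaussian ReLU networks, tuning the instance removes the requirement that depth be small compared with width. One bit per layer keeps every partial Jacobian norm near 1 at superpolynomial depth, including on unseen inputs. At the tuning input, the number of gradient directions that can be preserved grows as the cube root of the width times the number of bits.

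Three limitations remain. Distinct inputs still align with depth, as in any network covered by our angle estimate, and we prove nothing about training. The lower bounds use Gaussian weights and the symmetry of ReLU. The constants and the powers of $\log L$ have not been optimized, so the theorems do not say at which width the algorithm becomes useful in practice.

## A Theoretical Details

We use three standard facts.

- **Nets** [19]. The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$. For symmetric $H$, we have $\|H\|\le2\max|u^\top Hu|$, with $u$ ranging over the net.
- **Ville's inequality.** A nonnegative supermartingale started at 1 ever exceeds $a$ with probability at most $1/a$.
- **Maurey–Pisier inequality** [20]. For an integrable smooth function $Z$ of a standard Gaussian vector, $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\mathbb E\exp(\pi^2\lambda^2|\nabla Z|^2/8)$.

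In A.1–A.4 we assume the hypotheses of Theorem 2.1. Thus $\varepsilon$ is small, $n$ is large, $\eta\le1/2$ and $k\ge c_0\varepsilon^2r/2$. Since $r^3=nb\le n^2$ and $m\le2n/b$, the choices (3) give

$$
mk\eta^2\le2\varepsilon^2,\qquad \eta^3\le1/n,\qquad k\le\varepsilon^2n,\qquad k^3\le\varepsilon^6n^2. \tag{4}
$$

### A.1 One Tuned Layer

Condition on the earlier layers and suppose that $\|G-I\|\le\varepsilon$. We drop the layer index and mark quantities after the layer by $+$. Let $\hat w_i=s_jw_i$, for $i\in I_j$, be the tuned rows. The layer Jacobian at the probe is

$$
(My)_i=\sqrt{2/n}\;\mathbf 1\{\hat w_i\cdot z>0\}\,\hat w_i\cdot y,
$$

and $U^+=MU$.

Let $w$ denote a standard Gaussian vector. With $g=G^{-1/2}U^\top w\sim\mathcal N(0,I_k)$ and $X=G^{-1}-I$, we have

$$
q(w)=g^\top Xg-\operatorname{tr}X,\qquad \|B\|=\|X\|\le2\varepsilon,\qquad \|B\|_F=\|X\|_F\le2\varepsilon\sqrt k .
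$$

For $z'\ne0$ at angle $\theta$ from $z$, let $F=\{w:(w\cdot z)(w\cdot z')<0\}$. This set is symmetric and has Gaussian measure $\theta/\pi$. The choice $z'=-z$ gives all of $\mathbb R^n$ up to a null set, and we ignore null sets below.

Membership in $F$ depends only on the direction of the projection $w_\Pi$ of $w$ onto a plane containing $z$ and $z'$. Conditionally on $F$, we therefore still have $|w_\Pi|^2\sim\chi^2_2$, and $w_\perp=w-w_\Pi$ is an independent Gaussian. For $\theta>0$ and $|y|\le1$ this gives

$$
\mathbb E\big[e^{(w\cdot y)^2/8}\mid F\big]\le2,\qquad \mathbb E[q^2\mid F]\le C\varepsilon^2k. \tag{5}
$$

For the first bound, $(w\cdot y)^2$ is dominated by a $\chi_3^2$ variable. For the second, the centered quadratic form in $w_\perp$ has variance at most $2\|B\|_F^2$, and the remaining terms of $q$ have second moment $O(\|B\|^2)$.

**Lemma A.1.** *Suppose $|\psi(w)|\le C\,\mathbf 1_F(w)\,(1+(w\cdot y)^2)$ with $|y|\le2$, and let $Z=\frac1n\sum_i\psi(\hat w_i)$. Then*

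$$
\mathbb EZ=\mathbb E\psi(w)+\rho\,\mathbb E\big[\psi(w)\operatorname{sgn}(w\cdot z)\sin(\eta q(w))\big], \tag{6}
$$

*where $\rho\in[1-8\varepsilon^4,1]$ does not depend on $\psi$. Moreover,*

$$
\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\exp(C\lambda^2\theta/n)\qquad\text{for }|\lambda|\le cn. \tag{7}
$$

*Proof.* Split $\psi$ into its even and odd parts, so that $\psi(\hat w_i)=\psi_e(w_i)+s_j\psi_o(w_i)$. Both parts obey the same bound as $\psi$. The even part contributes $\mathbb E\psi$ to the mean.

The summands of $S_j$ are independent and symmetric. By the addition formula for the sine, for $i\in I_j$,

$$
\mathbb E[s_j\psi_o(w_i)]=(\mathbb E\cos\eta q)^{|I_j|-1}\;\mathbb E[\psi_o(w)\operatorname{sgn}(w\cdot z)\sin\eta q].
$$

We may replace $\psi_o$ by $\psi$ on the right, because the factor multiplying it is odd in $w$. Also $\mathbb E\cos\eta q\ge1-\eta^2\|X\|_F^2\ge1-4\varepsilon^2k\eta^2$. Averaging over $i$ and using (4) proves (6).

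Next let $\tilde\psi$ be either part and let $|t|\le c$. By (5) and the inequality $e^u\le1+u+u^2e^{|u|}$,

$$
\mathbb Ee^{t(\tilde\psi-\mathbb E\tilde\psi)}\le e^{Ct^2\theta}.
$$

This handles the even part, which is an independent sum. For the odd part, put $Y_j=\sum_{i\in I_j}\psi_o(w_i)$ and $V_j=s_jY_j$. The $V_j$ are independent, $|V_j|=|Y_j|$, and $Y_j$ is symmetric. With $V_j'$ an independent copy of $V_j$, convexity gives

$$
\mathbb Ee^{t(V_j-\mathbb EV_j)}\le\mathbb E\cosh\big(t(V_j-V_j')\big)\le\mathbb E\cosh(2tV_j)=\mathbb Ee^{2tY_j}\le e^{Ct^2\theta|I_j|}.
$$

Take $t=2\lambda/n$ and combine the two parts by Cauchy–Schwarz. ∎

### A.2 Stability of the Frame

Let $\kappa=\mathbb Ee^{i\eta q}$. Gaussian integration gives

$$
\kappa=e^{-i\eta\operatorname{tr}X}\det(I-2i\eta X)^{-1/2},\qquad \mathbb E[gg^\top e^{i\eta q}]=\kappa\,(I-2i\eta X)^{-1}.
$$

Thus $\log\kappa=-\eta^2\|X\|_F^2+O(\varepsilon^3k\eta^3)$. It follows that $|\kappa-1|\le C\varepsilon^4$ and $|\operatorname{Im}\kappa|\le C\varepsilon^3k\eta^3$. By (4), in operator norm,

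$$
\mathbb E[gg^\top\sin\eta q]=\big((\operatorname{Im}\kappa)I+2\eta(\operatorname{Re}\kappa)X\big)(I+4\eta^2X^2)^{-1}=2\eta X+O(\eta\varepsilon^3).
$$

Apply (6) to $\psi(w)=(1+\operatorname{sgn}(w\cdot z))(w\cdot Uu)^2$, for which $Z=u^\top G^+u$. Since $G^{1/2}XG^{1/2}=I-G$, we obtain

$$
\mathbb EG^+-I=(1-2\eta)(G-I)+O(\eta\varepsilon^3). \tag{8}
$$

Let $N$ be the number of neurons that are active at the probe. Applying (6) to $\psi=\operatorname{sgn}(w\cdot z)$ and using $\eta^3\le1/n$ gives

$$
|\mathbb E(2N/n-1)|=\rho\,|\operatorname{Im}\kappa|\le\varepsilon k/n. \tag{9}
$$

Write $G^l$ for the Gram matrix after layer $l$.

**Lemma A.2.** *If $c_0$ is small enough, then with probability at least $1-2Le^{-c\varepsilon^2r}$ we have $\|G^l-I\|\le\varepsilon$ for all $l\le L$.*

*Proof.* Let $\tau$ be the first layer at which the bound fails, and fix a unit vector $u$. For $l\le\tau$, equation (8) gives

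$$
u^\top(G^l-I)u=O(\varepsilon^3)+\sum_{t\le l}(1-2\eta)^{l-t}\xi_t .
$$

The $\xi_t$ are martingale differences, which we set to zero after $\tau$. They satisfy (7) conditionally, with $\theta=\pi$. The sum therefore has moment generating function at most $\exp(C\lambda^2/(n\eta))$ for $|\lambda|\le cn$. Since $n\eta=r$, it exceeds $\varepsilon/4$ in absolute value with probability at most $2e^{-c\varepsilon^2r}$.

These constants do not depend on $c_0\le1$. We can therefore choose $c_0$ so that a union bound over a net of $9^k$ vectors costs at most half the exponent. After a further union bound over $l$, the event $\tau\le L$ would give $\|G^\tau-I\|\le2(\varepsilon/4+C\varepsilon^3)\le\varepsilon$, which is a contradiction. ∎

### A.3 Vectors and Inputs Outside the Frame

Decompose $y=U\alpha+y^\perp$ with $U^\top y^\perp=0$, and define two quadratic forms

$$
\Psi_\pm(y)=|\alpha|^2+(1\pm4\varepsilon)|y^\perp|^2 .
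$$

When $\|G-I\|\le\varepsilon$, they satisfy

$$
\big|\Psi_\pm(y)-|y|^2\big|\le4\varepsilon|y|^2. \tag{10}
$$

Mass entering the frame lowers $\Psi_+$ and raises $\Psi_-$. This drift absorbs the fluctuations, which is why the bound in the next lemma equals 1 when $\theta=0$.

**Lemma A.3.** *Let $|y|\le2$ and $|f(w)|\le\mathbf 1_F(w)|w\cdot y|$. Put*

$$
y^+=My+e,\qquad e_i=\sqrt{2/n}\,f(\hat w_i),\qquad \Delta=2\,\mathbb E\big(\mathbf 1\{w\cdot z>0\}\,w\cdot y+f(w)\big)^2-|y|^2 .
$$

*Let $\Omega_0=\{\|G^+-I\|\le\varepsilon\}$. There is an event $\Omega\subset\Omega_0$ with $\mathbb P(\Omega_0\setminus\Omega)\le2e^{-k}$ such that, for both signs and $0\le\lambda\le c\varepsilon k$,*

$$
\mathbb E\Big[\mathbf 1_\Omega\exp\Big(\pm\lambda\big(\Psi^+_\pm(y^+)-\Psi_\pm(y)-\Delta\big)\Big)\Big]\le e^{C\lambda\varepsilon\theta}.
$$

*Proof.* Fix the sign, and write $\Psi=\Psi_\pm$ and $\gamma=1\pm4\varepsilon$. We split $\Psi^+(y^+)-\Psi(y)-\Delta=T_1+T_2+T_3$, where

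$$
T_1=\Psi^+(My)-\Psi(y),\qquad T_2=|y^+|^2-|My|^2-\Delta,
$$

and $T_3$ is the remainder. By Hölder's inequality it suffices to prove the bound for each term separately.

**The term $T_1$.** Let $p=|y^\perp|^2$, and condition on $WU$ and the signs. This determines $U^+$, $\Omega_0$ and the active neurons, because $z=Ue_1$. The algorithm sees $W$ only through $WU$, so the variables $\hat w_i\cdot y^\perp$ remain independent $\mathcal N(0,p)$.

Hence $My^\perp$ is an isotropic Gaussian vector, with variance $2p/n$ per coordinate, on the $N$ active coordinates. These coordinates contain the new frame. On $\Omega_0$, with $H=(G^+)^{-1}$, the conditional law of $T_1$ is therefore that of

$$
2\sqrt{2p/n}\;\alpha^\top H^{1/2}g'+\frac{2p}n\big(g'^\top Hg'+\gamma\chi^2_{N-k}\big)-\gamma p,
$$

where $g'\sim\mathcal N(0,I_k)$ is independent of the $\chi^2$ variable. After centering, this has moment generating function at most $\exp(C\lambda^2p/n)$ for $|\lambda|\le cn$. Its conditional mean is

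$$
\frac{2p}n(\operatorname{tr}H-\gamma k)+\gamma p\,(2N/n-1).
$$

Since $|\operatorname{tr}H-k|\le2\varepsilon k$, we have $\pm(\operatorname{tr}H-\gamma k)\le-2\varepsilon k$. Now drop the indicator of $\Omega_0$ and average over $N$ using (7) and (9). For $\lambda\le c\varepsilon k$ this yields

$$
\mathbb E[\mathbf 1_{\Omega_0}e^{\pm\lambda T_1}]\le\exp\Big(\frac{\lambda p}n(-4\varepsilon k+2\varepsilon k+C\lambda)\Big)\le1 .
$$

**The term $T_2$.** We have $T_2+\Delta=\frac1n\sum_i\psi(\hat w_i)$ for a function with $|\psi|\le6\cdot\mathbf 1_F\,(w\cdot y)^2$ and $\mathbb E\psi=\Delta$. By (6), (5) and (4),

$$
|\mathbb ET_2|\le\eta\,\mathbb E|\psi q|\le C\theta\eta\varepsilon\sqrt k\le C\varepsilon\theta .
$$

The required bound now follows from (7), because $\lambda/n\le\varepsilon$.

**The term $T_3$.** On $\Omega_0$ the matrix $Q$ of the form $\Psi^+$ satisfies

$$
Q-I=(\gamma-1)I+U^+(H^2-\gamma H)U^{+\top},\qquad \|H^2-\gamma H\|\le C\varepsilon,
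$$

and $T_3=2\langle(Q-I)My,e\rangle+\langle(Q-I)e,e\rangle$. Put

$$
\mathcal F=\{i:w_i\in F\},\qquad \zeta=\varepsilon^{-1}(H^2-\gamma H)U^{+\top}My .
$$

The vector $e$ is supported on $\mathcal F$, so

$$
|T_3|\le\frac{C\varepsilon}n\sum_{i\in\mathcal F}\big[(w_i\cdot y)^2+(w_i\cdot U\zeta)^2\big]. \tag{11}
$$

The difficulty is that $\zeta$ depends on the rows in $\mathcal F$. Let $V=[\,U\ \ y\,]$ and

$$
\omega=\Big\|\frac2n\sum_{i\in\mathcal F}V^\top w_iw_i^\top V\Big\|.
$$

Given $\mathcal F$, these rows are independent Gaussians conditioned on $F$. By (5) and a net in $\mathbb R^{k+1}$, we have $\omega\le C(|\mathcal F|+k)/n$ except with probability $e^{-k}$. Also $|My|^2\le\frac2n|Wy|^2\le40$ except with probability $e^{-n}$. Let $\Omega$ be the intersection of $\Omega_0$ with these two events.

The vector $\zeta$ is a function $\Phi$ of the Gram matrix $(MV)^\top MV$. In terms of its blocks $A=G^+$ and $v=U^{+\top}My$, this function is $\Phi=\varepsilon^{-1}(A^{-2}-\gamma A^{-1})v$. On the set $\{\|A-I\|\le2\varepsilon,\ |v|\le10\}$, it is bounded by $C$ and is $C/\varepsilon$-Lipschitz for the operator norm. Redefine $\Phi$ to be zero outside this set. On $\Omega$ we have $|v|\le9$, so this does not affect $\zeta$.

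Let $\zeta^\circ$ be the value of $\Phi$ after the rows in $\mathcal F$ are deleted from $MV$. The deletion changes the Gram matrix by at most $\omega$. On $\Omega$ there are two nontrivial cases.

- If $|\mathcal F|\ge k$, then $\sum_{\mathcal F}(w_i\cdot U\zeta)^2\le Cn\omega\le C|\mathcal F|$.
- If $1\le|\mathcal F|<k$, then $\omega\le Ck/n\le\varepsilon$, so $|\zeta-\zeta^\circ|\le C\omega/\varepsilon$. By (4), $\sum_{\mathcal F}(w_i\cdot U(\zeta-\zeta^\circ))^2\le Cn\omega^3/\varepsilon^2\le C$.

In all cases (11) gives $|T_3|\le C\varepsilon\Lambda/n$ on $\Omega$, where

$$
\Lambda=|\mathcal F|+\sum_{i\in\mathcal F}\big[(w_i\cdot y)^2+(w_i\cdot U\zeta^\circ)^2\big].
$$

Generate each sign $s_j$ from $S_j$ and an independent uniform variable. Condition on these uniform variables, on $\mathcal F$, and on the rows outside $\mathcal F$. Only the signs of groups that meet $\mathcal F$ remain undetermined. So $\zeta^\circ$ is one of at most $2^{|\mathcal F|}$ fixed vectors of norm at most $C$. Summing over these vectors and using (5), the conditional expectation of $e^{c\Lambda}$ is at most $C^{|\mathcal F|}$.

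By Jensen's inequality, the conditional expectation of $e^{t\Lambda}$ is then at most $e^{Ct|\mathcal F|}$ for $0\le t\le c$. Finally, $|\mathcal F|$ is binomial with mean $n\theta/\pi$, so $\mathbb Ee^{t\Lambda}\le e^{Ctn\theta}$. Taking $t=C\lambda\varepsilon/n$ completes the proof. ∎

### A.4 Proof of Theorem 2.1

Write $z^l=z^l(x)$ and $z_*^l=z^l(x_*)$. Let $\theta_l$ be the angle between them, with $\theta_l=\pi$ if $z^l=0$, and put $\Theta_l=\sum_{t<l}\theta_t$. Let $\Psi^l_\pm$ be the forms after layer $l$. Fix $\lambda=c\varepsilon k$, so that $\lambda\varepsilon\ge c\varepsilon^4r$.

Suppose that after each layer $t\ge l_0$ we choose $y_t$ and $f_t$ as in Lemma A.3, with $z'=z^t$, using only the first $t$ layers. We stop at a stopping time that is no later than the first $t$ with $z^t=0$ or $\|G^t-I\|>\varepsilon$.

Multiply the random variables inside the expectation of Lemma A.3 over successive layers, dividing each by its bound $e^{C\lambda\varepsilon\theta_t}$. The result is a nonnegative supermartingale. We combine Ville's inequality at level $e^{\lambda\varepsilon}$ with Lemma A.2 and the bound on $\mathbb P(\Omega_0\setminus\Omega)$. Outside an event of probability $p_0=CLe^{-c\varepsilon^4r}$, the frame bound never fails and

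$$
\pm\sum_{t=l_0}^{l-1}\big(\Psi_\pm^{t+1}(y_t^+)-\Psi^t_\pm(y_t)-\Delta_t\big)\le\varepsilon+C\varepsilon\Theta_l \tag{12}
$$

for all $l$ up to and including the stopping time.

**Step 1: tangent vectors.** Fix $l_0$ and a unit vector $y$. Take $y_t=J^{l_0,t}(x)y$ and

$$
f_t(w)=\big(\mathbf 1\{w\cdot z^t>0\}-\mathbf 1\{w\cdot z_*^t>0\}\big)\,w\cdot y_t,
$$

and stop also if $|y_t|>2$. Then $y_t^+=y_{t+1}$, and $\Delta_t=0$ by the symmetry $w\mapsto-w$. The sums in (12) telescope, and (10) gives, up to and including the stopping time,

$$
\big||J^{l_0,l}(x)y|^2-1\big|\le C_1\varepsilon(1+\Theta_l). \tag{13}
$$

The same argument applies to $z^l=J^{0,l}(x)x$.

Call $l$ *admissible* if $C_1\varepsilon(1+\Theta_l)\le1/2$. The admissible layers form an initial segment. By (13), neither $z^l=0$ nor a norm above 2 can first occur at an admissible layer. So (13) holds at every admissible layer, both for $y$ and for the forward signal. If $x=x_*$, then $\Theta_l=0$ and all layers are admissible.

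**Step 2: angles.** For $x\ne x_*$, define

$$
A_l=\inf_{\sigma>0}\ \sigma^{-1}\Psi^l_+(z^l-\sigma z_*^l).
$$

With $|\cdot|^2$ in place of $\Psi_+^l$, the infimum would be $2|z^l||z_*^l|(1-\cos\theta_l)$. By (10), $A_l$ is therefore within constant factors of $|z^l||z_*^l|\theta_l^2$.

If $\theta_t=0$, all later angles vanish, and we stop. Otherwise let $\sigma$ attain $A_t$ and take

$$
y_t=\frac{z^t-\sigma z_*^t}{\sqrt{\sigma A_t}},\qquad f_t(w)=\big(\mathbf 1\{w\cdot z^t>0\}-\mathbf 1\{w\cdot z_*^t>0\}\big)\frac{w\cdot z^t}{\sqrt{\sigma A_t}} .
$$

On $F$ the two preactivations have opposite signs, so $|f_t|\le\mathbf 1_F|w\cdot y_t|$. Also $\Psi_+^t(y_t)=1$ and $y_t^+=(z^{t+1}-\sigma z_*^{t+1})/\sqrt{\sigma A_t}$. Hence

$$
A_{t+1}/A_t\le\Psi_+^{t+1}(y_t^+)\le\exp\big(\Psi_+^{t+1}(y_t^+)-\Psi^t_+(y_t)\big).
$$

The arc-cosine formula [16] states that $2\,\mathbb E\,\phi(w\cdot z)\phi(w\cdot z')=|z||z'|(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. Since $\sin\theta-\theta\cos\theta\ge c\theta^3$ on $[0,\pi]$, it gives

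$$
\Delta_t=-\frac{2|z^t||z_*^t|}{\pi A_t}(\sin\theta_t-\theta_t\cos\theta_t)\le-c\,\theta_t .
$$

For small $\varepsilon$, inequality (12) now yields $A_l\le Ce^{-c\Theta_l}$. At an admissible layer both forward norms are bounded below, so $\theta_l\le Ce^{-c_2\Theta_l}$ for an absolute constant $c_2>0$. Therefore

$$
e^{c_2\Theta_{l+1}}-e^{c_2\Theta_l}\le C\theta_le^{c_2\Theta_l}\le C .
$$

If layers $0,\dots,l$ are admissible and $l<L$, summing gives $\Theta_{l+1}\le C\log(2L)$. When the constant in the definition of $\delta$ is large enough, this implies $C_1\varepsilon(1+\Theta_{l+1})\le\delta/2$, so layer $l+1$ is admissible too. By induction every layer is admissible.

In both cases we have shown, for each fixed $l_0$ and unit vector $y$, that

$$
\mathbb P\Big(\max_{l_0\le l\le L}\big||J^{l_0,l}(x)y|^2-1\big|>\delta/2\Big)\le Cp_0. \tag{14}
$$

**Step 3: norms and ranks.** Let $d=\lfloor c_3\varepsilon^4r\rfloor$, with $c_3$ small. Split the coordinates into $\lceil n/d\rceil$ blocks of size at most $d$, a device also used in [18]. Apply (14), for every $l_0$, to $x$, to a net of the unit sphere of $\mathcal S$, and to a net of the unit sphere of each block. The total failure probability is at most $CnL9^dp_0\le e^{-c\varepsilon^4r}$.

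Outside this event, every partial Jacobian $J$ has squared singular values in $[1-\delta,1+\delta]$ on $\mathcal S$ and on each block. This proves assertion 2. Averaging the squared norms of the columns of $J$, and using $z^l=J^{0,l}(x)x$, proves assertion 1. Finally, $\|J\|^2$ is at most the sum of the squared norms of its blocks, which is at most $3n/d$. Since $\|J\|_F^2\ge n/2$, we get $\operatorname{sr}(J)\ge d/6$, which is assertion 3. ∎

### A.5 The Cost of Avoiding Rank Collapse

Fix $\mu\in[1/n,1]$ and $K=10^4$. The function $f_*(u)=\min(u,K\mu)^2/(2K\mu)$ is 1-Lipschitz on $[0,\infty)$.

**Lemma A.4.** *Let $\Sigma\succeq0$ satisfy $\|\Sigma\|\le\mu$ and $\operatorname{tr}\Sigma\in[1/2,2]$. Let $D$ be diagonal, with $\operatorname{tr}D^2=1$ and $\|D\|^2\le\mu$. Put $\beta=\operatorname{tr}D^4$ and $\Sigma^+=DW\Sigma W^\top D$, where $W$ is standard Gaussian. For every 1-Lipschitz $f$, the variable $Z=\operatorname{tr}f(\Sigma^+)$ satisfies*

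$$
\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{C\lambda^2\mu\beta}\qquad\text{for }|\lambda|\le c/\mu^2. \tag{15}
$$

*Moreover,*

$$
\mathbb E\operatorname{tr}\Sigma^+=\operatorname{tr}\Sigma,\qquad \mathbb E\operatorname{tr}f_*(\Sigma^+)\ge\operatorname{tr}f_*(\Sigma)+\frac{\beta}{16K\mu}. \tag{16}
$$

*Proof.* Write $d_i=D_{ii}^2$. For (15) we may assume, by approximation, that $f$ is smooth. Then $\nabla_WZ=2Df'(\Sigma^+)DW\Sigma$, so

$$
\|\nabla_WZ\|_F^2\le4\mu\operatorname{tr}\big(Df'(\Sigma^+)^2\Sigma^+D\big)\le4\mu\operatorname{tr}(D\Sigma^+D)=4\mu\sum_id_i^2\,w_i^\top\Sigma w_i .
$$

The last expression is a Gaussian quadratic form with trace at most $8\mu\beta$ and eigenvalues at most $4\mu^4$. The Maurey–Pisier inequality gives (15).

The matrix $\Sigma^+$ has the same eigenvalues as $\Sigma+\Xi$, where

$$
\Xi=\sum_id_i(v_iv_i^\top-\Sigma),\qquad v_i=\Sigma^{1/2}w_i .
$$

Since $\mathbb E\Xi=0$, the first part of (16) follows. By independence,

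$$
\mathbb E\operatorname{tr}\Xi^2=\beta\big((\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2\big)\in[\beta/4,\,6\beta],\qquad \mathbb E\operatorname{tr}\Xi^3\le\sum_id_i^3\,\mathbb E|v_i|^6\le120\mu\beta .
$$

As $\Xi\succeq-\mu I$, its positive part satisfies $\operatorname{tr}\Xi_+^3\le\operatorname{tr}\Xi^3+\mu\operatorname{tr}\Xi^2$. Hence $\mathbb E\operatorname{tr}\Xi_+^3\le126\mu\beta$.

For $u\ge0$ we have $\min(u,K\mu)^2\ge u^2-8(u-\mu)_+^3/(K\mu)$. Weyl's inequality gives $\operatorname{tr}(\Sigma+\Xi-\mu I)_+^3\le\operatorname{tr}\Xi_+^3$. Therefore

$$
2K\mu\;\mathbb E\operatorname{tr}f_*(\Sigma^+)\ge\operatorname{tr}\Sigma^2+\frac\beta4-\frac{1008\beta}K\ge\operatorname{tr}\Sigma^2+\frac\beta8 .
$$

Since $\operatorname{tr}\Sigma^2=2K\mu\operatorname{tr}f_*(\Sigma)$, this is the second part of (16). ∎

The spectrum of $\Sigma^+$ depends on $W$ only through the matrices $w_iw_i^\top$. Call a sequence of random diagonal matrices $D^l$ with $\operatorname{tr}(D^l)^2=1$ *blind* if, for each $l$, the matrices $w_iw_i^\top$ of layer $l$ are jointly independent of $D^l$ and the earlier layers. For such a sequence put

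$$
\Sigma_0=I/n,\qquad \Sigma_l=D^lW^l\Sigma_{l-1}W^{l\top}D^l,\qquad \beta_l=\operatorname{tr}(D^l)^4 .
$$

Let $\tau$ be the first $l$ with $\beta_1+\dots+\beta_l\ge32\mu$. Since $\beta_l\ge1/n$, we have $\tau\le L_0:=\lceil32\mu n\rceil$.

**Lemma A.5.** *For a blind sequence, the following holds with probability at least $1-3e^{-c/\mu^2}$. Whenever $l\le\tau$, $\|D^t\|^2\le\mu$ for all $t\le l$, and $\|\Sigma_t\|\le\mu$ for all $t<l$:*

*(i) $|\operatorname{tr}\Sigma_l-1|\le1/4$;*

*(ii) if $l=\tau$, then $\|\Sigma_l\|>\mu$.*

*Proof.* Reveal $D^t$ before $W^t$. Stop before the first step $t$ at which either $t>\tau$ or the pair $(\Sigma_{t-1},D^t)$ violates the hypotheses of Lemma A.4. Each step taken has $\beta_t\le\mu$, so the sum of these $\beta_t$ is at most $33\mu$.

For 1-Lipschitz $f$, consider the martingale formed by the centered increments of $\operatorname{tr}f(\Sigma_t)$. By (15) and Ville's inequality with $\lambda=ca/\mu^2$, it deviates by $a\le1$ in a given direction with probability at most $e^{-ca^2/\mu^2}$.

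Apply this in both directions, with $f(u)=u$ and $a=1/4$. Then the trace condition never causes a stop, and (i) follows. Apply it also downward, with $f=f_*$ and $a=1/(2K)$. If $l=\tau$, then (16) gives

$$
\operatorname{tr}f_*(\Sigma_\tau)\ge\frac2K-\frac1{2K}>\frac1K .
$$

But $\|\Sigma_\tau\|\le\mu$ would imply $\operatorname{tr}f_*(\Sigma_\tau)\le\operatorname{tr}\Sigma_\tau/(2K)\le1/K$. This proves (ii). ∎

### A.6 Proofs of Theorem 3.1 and Corollary 3.2

We may assume $4\le R\le n$, since the theorem is otherwise trivial. Put $\mu=4/R$, so that $L_0\le129n/R\le L$.

Except with probability $Ce^{-cn}$, every row of the first $L_0$ weight matrices has squared norm in $[n/2,2n]$. We intersect all the events below with this one. On it, every diagonal $D$ with $\operatorname{tr}D^2=1$ satisfies $\operatorname{sr}(DW^l)\le4/\|D\|^2$. Thus

$$
\operatorname{sr}(DW^l)\ge R\quad\Longrightarrow\quad\|D\|^2\le\mu. \tag{17}
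$$

**Part (a).** Positive multiples change neither activation patterns nor stable ranks, so we ignore them. Fix a deterministic choice of menu items in the first $L_0$ layers. Let $D^l$ be $\operatorname{diag}(\phi'(h^l))\Gamma^l$, normalized so that $\operatorname{tr}(D^l)^2=1$. If this matrix vanishes, then $\mathcal R=0$, and we continue with $D^l=I/\sqrt n$.

The sign of $w_i\cdot z^{l-1}$ is independent of $w_iw_i^\top$, by the symmetry used in [5]. Hence the sequence is blind.

Suppose that the event of Lemma A.5 holds and that all partial Jacobians in these layers have stable rank at least $R$. Then (17) applies to each $D^l$, and $\|\Sigma_l\|\le\operatorname{tr}\Sigma_l/R$. Induction using (i) gives $\|\Sigma_l\|\le\mu$ for all $l\le\tau$, which contradicts (ii).

There are at most $2^{bL_0}$ choices of menu items. A union bound gives failure probability at most $3\cdot2^{129bn/R}e^{-cR^2}$, which is at most $3e^{-cR^2/2}$ when $R^3\ge Cnb$.

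**Part (b).** Here $n\ge R\ge C$ is large, and $L_0\le n$. Choose an $n^{-5}$-net, in Frobenius norm, inside the set of diagonal matrices with $\operatorname{tr}D^2=1$ and $\|D\|^2\le\mu$. It needs at most $(3n^5)^n$ points.

Deterministic sequences are blind. Apply Lemma A.5 to every sequence of $L_0$ net points and every starting layer $l_0<L_0$, extending the sequence with fresh layers where necessary. The number of applications is at most $\exp(Cn^2\log n/R)$. When $R^3\ge Cn^2\log n$, they all succeed except with probability $3e^{-cR^2}$.

Suppose now that some $D^1,\dots,D^L$ make all partial products $J^{l_0,l}$ have stable rank at least $R$. Normalize the $D^l$. By (17), the first $L_0$ of them can be rounded to net points $\tilde D^l$. Let $\tilde J^{l_0,l}$ be the rounded products, and let $\tau$ be the time defined above for the rounded sequence started at layer 0. The corresponding time for a later starting layer is no earlier than $\tau$. We claim that for $0\le l_0\le l\le\tau$,

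$$
\|\tilde J^{l_0,l}\|_F^2\le\tfrac54n,\qquad \|J^{l_0,l}-\tilde J^{l_0,l}\|_F\le\tfrac14,\qquad \|\tilde J^{l_0,l}\|^2\le\mu n. \tag{18}
$$

We use induction on $l-l_0$. For $l=l_0$ both products are the identity, and the claim is clear. Assume (18) for all shorter products. Lemma A.5(i), started at $l_0$, gives the first inequality. For the second, write

$$
J^{l_0,l}-\tilde J^{l_0,l}=\sum_{t=l_0+1}^{l}J^{t,l}\,(D^t-\tilde D^t)\,W^t\,\tilde J^{l_0,t-1}.
$$

The products on the right are shorter, so their norms are at most $2\sqrt n$. Also $\|W^t\|\le2n$. The sum therefore has Frobenius norm at most $8n^{-2}\le1/4$. For the third inequality, use $\operatorname{sr}(J^{l_0,l})\ge R$ and $R\le n$:

$$
\|\tilde J^{l_0,l}\|\le\frac{\sqrt{5n/4}+1/4}{\sqrt R}+\frac14\le2\sqrt{n/R}=\sqrt{\mu n}.
$$

This proves (18). At $(l_0,l)=(0,\tau)$ it contradicts Lemma A.5(ii). ∎

**Proof of Corollary 3.2.** By adjusting $C$ we may assume that $n$ is large, and by homogeneity that $|x|=1$. The upper bound is Theorem 3.1(a). If $n/L\le r$, the lower bound is Theorem 2.1 with $x_*=x$ and $\varepsilon$ a small constant.

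If $n/L>r$, leave the network untuned. The forward signal dies with probability at most $L2^{-n}$. Until it does, for a fixed unit vector $y$, each layer multiplies $|J^{l_0,l}y|^2$ by an independent copy of $\frac2n\sum_i\xi_ig_i^2$. Here the $\xi_i$ are fair Bernoulli variables and the $g_i$ are standard Gaussians, all independent.

Stop this martingale when it leaves $[3/4,5/4]$. Its increments have conditional moment generating function at most $e^{C\lambda^2/n}$ for $|\lambda|\le cn$. It therefore leaves the interval within $L$ layers with probability at most $2e^{-cn/L}$. Since $n/L>n^{1/3}$, the union bound in Step 3 of A.4 applies with $d=\lfloor cn/L\rfloor$. It gives $\mathcal R(x)\ge cn/L$ except with probability $Ce^{-cr}$. ∎
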